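# Local Multicommodity Flow Under Any Number of Edge Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

The local multicommodity flow algorithm of Kamath, Palmon and Plotkin loses at most $O(m^2\epsilon^{-2}\log n)$ rounds to each edge failure that preserves feasibility. We ask how much a commodity must lose to all the failures together.

Let $k$ commodities be injected at constant rates into an undirected network with $m$ edges, where traffic crosses one edge per round and can be stored but not copied. Suppose that the edges that never fail can carry all the demands, each on paths of average length at most $L$. We give a deterministic local algorithm under which no commodity is ever more than $O(L\log m\log k)$ rounds behind its demand. The algorithm needs no spare capacity and does not know $L$. For $L\ge4$ and $m\ge(k+L)^3$ the bound is optimal up to a constant factor, even among centralized randomized algorithms. The upper bound extends to repairs and to periods of infeasibility, with $L$ replaced by the rerouting and unmet demand of the best offline sequence of flows.

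We also treat algorithms that maintain a preflow and keep no queues. Under the same assumption on the surviving edges, and given $L$ and $\epsilon$, a second local algorithm serves each commodity to within a factor $1-\epsilon$ in all but $O(L^2\epsilon^{-3}\log(m/\epsilon)\log k)$ rounds.

## 1 Introduction

In the multicommodity flow problem, several commodities share the edges of a capacitated network, and each must be moved from its source to its sink at a prescribed rate. An algorithm is *local* if in every round each node communicates only with its neighbors. Local algorithms are attractive when edges can fail, because nobody has to restart the computation.

Kamath, Palmon and Plotkin [12] single out this resilience as perhaps the main virtue of their algorithm. On a network with $n$ nodes and $m$ edges, they bound the delay caused by one failure by $O(m^2\epsilon^{-2}\log n)$ rounds, as long as the problem remains feasible. This equals their bound for starting from scratch, and it is charged again for every failure. A network that runs for a long time may see a number of failures comparable to $m$. It is therefore natural to ask for the *total* delay suffered by the least fortunate commodity.

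We measure this delay by the *lag*. A commodity with demand $d$ has lag $D$ after $T$ rounds if its sink has received $(T-D)d$ units. Suppose that the edges that never fail support a feasible flow in which every commodity has average path length at most $L$. Our main result is that the best possible bound on the lag is
$$\Theta(L\log m\log k).$$
The upper bound (Theorem 4.3) holds for all commodities at all times. It is achieved by a deterministic local algorithm that exchanges $O(k)$ real numbers per edge per round. The lower bound (Theorem 6.1) assumes $L\ge 4$ and $m\ge(k+L)^3$. It applies to every online algorithm that does not copy traffic, even if the surviving network can carry twice the demands. Thus locality costs only a constant factor in the worst case.

The same algorithm tolerates arbitrary changes of capacity. Suppose that someone who knows the future can choose a flow for every round so that, for each commodity, the total flow added to edges plus the total unmet demand is at most $R$ times the demand. Then every lag is $O(R\log m\log k)$.

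The algorithm of [12] maintains a preflow rather than queues, and the question can be asked in that form too. In Section 5 we show that, when $L$ is known, each commodity need be underserved in only $O(L^2\epsilon^{-3}\log(m/\epsilon)\log k)$ rounds, whatever the number of failures. The exceptional rounds may differ between commodities, and we do not claim that this bound is tight. We do not treat edge costs.

The closest earlier result is due to Awerbuch and Leighton [3, 4]. Their balancing algorithm keeps queues bounded under arbitrary capacity changes, provided that every round leaves an $\epsilon$-fraction of spare capacity. For a single sink, Awerbuch, Berenbrink, Brinkmann and Scheideler [1] remove the need for spare capacity. These results do not require $R$ to be small, but their bounds grow polynomially with the size of the network, even when all paths are short. Distributed bounds that depend polynomially on the path length and polylogarithmically on $m$ are known for static networks [2, 10].

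In centralized decremental algorithms, spreading a solution out limits the number of recomputations [6, 8, 11]. Those guarantees concern one aggregate objective, whereas ours protect every commodity. Products of two logarithms also appear in online mixed packing and covering [5] and in fractional min-max paging [9]. Our lower bound combines the halving adversary familiar from online covering with an elimination tournament of the kind used in these two papers.

Our algorithm uses three known devices. Edges update their rates multiplicatively, with the shifted entropy of Buchbinder, Chen and Naor [7]. A node measures its queue relative to the rates around it, which is a form of Sherman's area-convex regularizer [16]. Finally, the updates extrapolate from the last two rounds, as in optimistic mirror descent [15] and in the backpressure algorithm of Yu and Neely [17]. We show that, for actual store-and-forward traffic under changing capacities, these devices control a weighted sum of the backlogs. To control each backlog separately, a sink that falls too far behind abandons its outstanding traffic and doubles its weight. We show that the abandoned traffic pays for the doubling, so that only $O(\log k)$ doublings matter.

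## 2 Preliminaries and Definitions

The network is an undirected graph with $m$ edges and no isolated nodes. Each edge gives two opposite *arcs*, and $M=2m$ is the number of arcs. Commodity $i\in\{1,\dots,k\}$ has a source $s_i$, a sink $t_i\ne s_i$ and a demand $d_i>0$. In asymptotic bounds we assume $m,k\ge2$. We write $\|\cdot\|$ for the $\ell_1$ norm, $\Delta p_\tau=p_\tau-p_{\tau-1}$, and $[\xi]_\alpha^\beta$ for the point of $[\alpha,\beta]$ nearest to $\xi$.

In round $\tau=1,2,\dots$ edge $e$ has an arbitrary capacity $u_\tau(e)\ge0$, shared by all commodities and both arcs. The edge is *up* if $u_\tau(e)>0$. Only its endpoints learn the capacity, and they do so at the start of the round. Control messages travel over edges that are up and use no capacity. Every node knows $m$, $k$, the demands and its incident edges.

In each round $d_i$ units of commodity $i$ appear at $s_i$. A node may send only traffic that it held at the start of the round. Traffic may be divided, stored or abandoned, but not copied. It is *delivered* when it reaches its sink. We define
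$$\mathrm{lag}_i(T)=T-\frac{\text{amount of commodity } i \text{ delivered in rounds } 1,\dots,T}{d_i}.$$
In particular, abandoned traffic counts toward the lag forever.

A *plan* for rounds $1,\dots,T$ specifies, for each $i$ and $\tau$, an $s_i$–$t_i$ flow $f_{i,\tau}$ whose value $|f_{i,\tau}|$ and arc values lie in $[0,d_i]$. The flows of round $\tau$ must jointly obey $u_\tau$. With $f_{i,0}=0$, put
$$I_i=\sum_{\tau\le T}\|(\Delta f_{i,\tau})^+\|.$$
The *overhead* of the plan is
$$R=\max_i\frac1{d_i}\Big(I_i+\sum_{\tau\le T}\big(d_i-|f_{i,\tau}|\big)\Big).$$
The first round alone shows that $R\ge1$.

A *surviving flow of length $L$* is a flow $f^*$ that satisfies all demands, obeys the capacities of every round, and has $\|f_i^*\|\le Ld_i$ for all $i$. After cancelling cycles, each $f_i^*$ decomposes into paths and has arc values at most $d_i$. Using $f^*$ in every round gives a plan of overhead at most $L$, for every $T$.

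## 3 Rates and Levels

Both of our algorithms use the mechanism of this section.

**The Mechanism** Each node keeps an integer *level* for each commodity, initially $0$. One node, the *leader* of the commodity, may raise its own level by one at the end of a round. At the start of each round, all nodes simultaneously replace their level by the largest level among themselves and their neighbors across edges that are up. The level of a node *in round $\tau$* is the result of this step. The leader always has the largest level.

A pair $\sigma=(i,j)$ of a commodity and a level is a *stream*. Its *weight* is $\omega=2^j/d_i$. The stream is *current* while the leader has level $j$. An arc is *open* for the stream if it is up and both endpoints have level $j$.

Each stream has a *rate* $x_\tau(a)\in[0,d_i]$ on each arc, with $x_0=0$. For a shift $\mu>0$ to be chosen later, put
$$z_\tau=x_\tau+\mu,\qquad \lambda_\tau=\ln(z_\tau/\mu),\qquad \Lambda=\ln(1+d_i/\mu).$$
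Thus $0\le\lambda_\tau\le\Lambda$. In each round the endpoints of an arc $a$ compute a *drive* $g_\tau(a)$ for the stream. Both of our choices of drive will satisfy the following condition.

$(*)$ If neither endpoint of $a$ had level $j$ in a round before $\tau$, then $g_\tau(a)=0$.

On an arc that is not open, the rate is zero. On an open arc of edge $e$ it is given by
$$z_\tau(a)=\Big[z_{\tau-1}(a)\exp\big(g_\tau(a)-\pi/\omega\big)\Big]_{\mu}^{\mu+d_i}.\tag{1}$$
Here $\pi\ge0$ is the least number for which the rates on $e$, summed over all streams and both arcs, total at most $u_\tau(e)$. This total is continuous and nonincreasing in $\pi$, and it vanishes for large $\pi$. Hence $\pi$ exists, and the edge is saturated if $\pi>0$. On every arc, open or not,
$$z_\tau\le\max\{\mu,\ z_{\tau-1}e^{g_\tau}\}.\tag{2}$$

**Analysis of the mechanism** Fix $T$. Fix also vectors $f_{i,\tau}$ with entries in $[0,d_i]$ that jointly obey $u_\tau$ for each $\tau\le T$. In this section they need not be flows. Define $I_i$ as before.

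The *target* $f^\sigma_\tau$ of a stream $\sigma=(i,j)$ is $f_{i,\tau}$ in the rounds $\tau\le T$ in which the stream is current, and zero otherwise. These rounds form an interval, so the total increase of the target is at most $I_i$. Its total decrease, including the final return to zero, equals its total increase. Consequently, if the entries of $p_0,\dots,p_T$ lie in an interval of length $C$, then
$$\sum_{\tau=1}^T\langle\Delta p_\tau,f^\sigma_\tau\rangle=\sum_{\tau=0}^T\langle p_\tau,f^\sigma_\tau-f^\sigma_{\tau+1}\rangle\le CI_i.\tag{3}$$

Define the *account* of the stream by
$$P_{ij}=\frac1{d_i}\sum_{\tau=1}^T\langle\Delta\lambda_\tau-g_\tau,\ x_\tau-f^\sigma_\tau\rangle.$$
Let $J_i$ be the level of the leader of commodity $i$ in round $T$. Streams with $j>J_i$ have account zero.

**Lemma 3.1** $\sum_{i,j}2^jP_{ij}\le0$.

*Proof:* Fix a round and an edge. We show that the terms $\omega(\Delta\lambda_\tau-g_\tau)(x_\tau-f^\sigma_\tau)$, summed over all streams and both arcs, total at most zero. If the edge is down, all rates and targets vanish. So assume that it is up.

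Consider an arc that is not open for a stream $(i,j)$. If the stream is not current, then $x_\tau=f^\sigma_\tau=0$. If it is current, some endpoint has level below $j$. Since the edge is up, neither endpoint had level $j$ in an earlier round. Hence $x_{\tau-1}=x_\tau=0$, and $g_\tau=0$ by $(*)$. In both cases the term vanishes.

On an open arc, (1) shows that $\Delta\lambda_\tau-g_\tau+\pi/\omega$ can be positive only if $x_\tau=0$, and negative only if $x_\tau=d_i$. Its product with $x_\tau-f^\sigma_\tau$ is therefore at most zero. So the total is at most $\pi\sum(f^\sigma_\tau-x_\tau)$, summed over all streams and their open arcs on this edge. This is at most zero, because the targets obey the capacity and either $\pi=0$ or the rates saturate it. ∎

**Lemma 3.2** Let $K>0$ and let $j_0\ge0$ be an integer. Suppose that all accounts are at least $-K$, and that $P_{ij}\ge5K$ whenever $j_0\le j<J_i$. Then $J_i\le j_0+1+\log_2k$ for every $i$.

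*Proof:* A commodity with $J_i\le j_0$ contributes at least $-2^{j_0+1}K$ to the sum in Lemma 3.1. One with $J_i>j_0$ contributes at least $2^{J_i-1}\cdot6K-2^{J_i+1}K=2^{J_i}K$. Hence $2^{J_i}\le k\,2^{j_0+1}$. ∎

## 4 The Flow With Queues

**The Algorithm** The leader of each commodity is its sink, and $\mu=d_i/M$. Thus $\Lambda=\ln(M+1)\ge1$. We describe one stream $(i,j)$, writing $s,t,d$ for $s_i,t_i,d_i$.

New traffic joins the stream given by the level of the source. Accordingly, let $b_\tau=d$ if $s$ has level $j$ in round $\tau$, and $b_\tau=0$ otherwise. Let $q_\tau(v)$ be the traffic of the stream held by $v\ne t$ at the end of round $\tau$. Let $\mathrm{in}_\tau(v)$ and $\mathrm{out}_\tau(v)$ be the sums of the rates entering and leaving $v$. Let $\nu_\tau(v)>0$ be the sum of $z_\tau$ over all arcs entering or leaving $v$.

In round $\tau$, after the rates are set, each $v\ne t$ sends $\min\{q_{\tau-1}(v),\mathrm{out}_\tau(v)\}$ units, divided among its outgoing arcs in proportion to their rates. It then computes its *pressure*
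$$y_\tau(v)=\left[\frac{q_\tau(v)-\mathrm{in}_\tau(v)-d\,\mathbf 1_{v=s}}{\nu_\tau(v)}\right]_0^1 .$$
We set $y_\tau(t)=0$ and $y_0=y_{-1}=0$. For an arc $vw$ define
$$Y_\tau(vw)=y_\tau(v)-y_\tau(w),\qquad \psi_\tau(vw)=y_\tau(w)+\tfrac12\big(y_\tau(v)^2+y_\tau(w)^2\big).$$
The drive is
$$g_\tau=\tfrac1{60}\big(2Y_{\tau-1}-Y_{\tau-2}-\Delta\psi_{\tau-1}\big).\tag{4}$$
The first two terms predict the next pressure difference. The last corrects for the dependence of the pressures on the rates. A node that has never had level $j$ has pressure zero, so $(*)$ holds.

It remains to say when the sink raises its level. Suppose that it has spent $N$ rounds at level $j$ and has received $A$ units in those rounds. It raises its level as soon as
$$N-A/d\ \ge\ \Theta_j,\qquad\text{where }\Theta_j=2^{j/\kappa}\text{ and }\kappa=1+\log_2k.$$
The slow growth of $\Theta_j$ makes it unnecessary to know $L$ or $R$.

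A node whose level exceeds $j$ never again sends or receives traffic of this stream, so it abandons what it holds. In the analysis we keep counting that traffic in $q_\tau(v)$.

**Analysis of the algorithm** Fix $T$ and a plan of overhead $R$, and use this plan to define the targets. We first show that news from the sink reaches the source quickly, although edges may fail ahead of it.

**Lemma 4.1** For any $j$, there are at most $R$ rounds $\tau\le T$ in which the sink has level at least $j$ and the source has level below $j$.

*Proof:* These rounds form an interval $[\tau_0,\tau_1]$. Let $W_\tau$ be the set of nodes whose level is at least $j$ just before round $\tau$. During the interval it contains $t$ but not $s$. Let $\phi_\tau$ be the sum of $f_{i,\tau}$ over the arcs whose tail lies outside $W_\tau$.

At least $|f_{i,\tau}|$ of this flow is on arcs that enter $W_\tau$. Those arcs are up, so their tails belong to $W_{\tau+1}$. Therefore $\phi_{\tau_1}\ge|f_{i,\tau_1}|$, and for $\tau_0\le\tau<\tau_1$,
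$$\phi_{\tau+1}\le\phi_\tau-|f_{i,\tau}|+\|(\Delta f_{i,\tau+1})^+\|.$$
Since $\phi_{\tau_0}\le\|f_{i,\tau_0}\|\le\sum_{\tau\le\tau_0}\|(\Delta f_{i,\tau})^+\|$, summation gives $\sum_{\tau=\tau_0}^{\tau_1}|f_{i,\tau}|\le I_i$. Adding the unmet demand of these rounds gives $(\tau_1-\tau_0+1)d\le Rd$. ∎

The next lemma is the main estimate. It says that the account of a stream records its undelivered traffic, up to an error that depends on time only through $R$.

**Lemma 4.2** Let $U=\sum_{v\ne t}q_T(v)$. Then $P_{ij}\ge U/(60d)-3\Lambda R$.

*Proof:* Put $\chi_\tau=\psi_{\tau-1}+\Delta Y_\tau$. Then $\chi_0=0$, the entries of $\chi_\tau$ lie in $[-2,4]$, and (4) reads $60g_\tau=Y_\tau-\Delta\chi_\tau$. Thus
$$60\,dP_{ij}=\sum_{\tau=1}^T\langle60\Delta\lambda_\tau+\Delta\chi_\tau-Y_\tau,\ x_\tau-f^\sigma_\tau\rangle.\tag{5}$$
We estimate the three products with $x_\tau$ in turn.

The vector $y_\tau$ maximizes the concave function
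$$F_\tau(y)=\sum_{v\ne t}\Big(y(v)\big(q_\tau(v)-\mathrm{in}_\tau(v)-d\,\mathbf 1_{v=s}\big)-\tfrac12\nu_\tau(v)y(v)^2\Big)$$
over $0\le y\le1$. Let $H_\tau=F_\tau(y_\tau)$, so that $H_0=0$. Let $S_\tau=\sum_v\nu_{\tau-1}(v)(\Delta y_\tau(v))^2$, with $S_0=0$. Strong concavity gives $H_{\tau-1}\ge F_{\tau-1}(y_\tau)+S_\tau/2$, and hence
$$\Delta H_\tau+S_\tau/2\le F_\tau(y_\tau)-F_{\tau-1}(y_\tau)=\langle y_\tau,\Delta q_\tau\rangle-\langle\psi_\tau,\Delta x_\tau\rangle.$$
If $y_\tau(v)>0$, then $v$ holds more traffic than it acquired in round $\tau$. So it did not exhaust its old traffic, and it sent exactly $\mathrm{out}_\tau(v)$. At such a node $\Delta q_\tau(v)\le b_\tau\mathbf 1_{v=s}+\mathrm{in}_\tau(v)-\mathrm{out}_\tau(v)$. It follows that $\langle y_\tau,\Delta q_\tau\rangle\le b_\tau y_\tau(s)-\langle Y_\tau,x_\tau\rangle$, and so
$$-\langle Y_\tau,x_\tau\rangle\ge\Delta H_\tau+S_\tau/2+\langle\psi_\tau,\Delta x_\tau\rangle-b_\tau y_\tau(s).\tag{6}$$

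Next, Taylor's theorem gives $\alpha\ln(\alpha/\beta)\ge\alpha-\beta+(\alpha-\beta)^2/(2\max\{\alpha,\beta\})$ for $\alpha,\beta>0$. Put $\hat z_\tau=\max\{z_\tau,z_{\tau-1}\}$ and $D_\tau=\sum_a(\Delta x_\tau(a))^2/(2\hat z_\tau(a))$. Since $x_\tau=z_\tau-\mu$,
$$\langle\Delta\lambda_\tau,x_\tau\rangle\ge\Delta\big(\|x_\tau\|-\mu\|\lambda_\tau\|\big)+D_\tau.\tag{7}$$
For the third product we use the identity
$$\langle\Delta\chi_\tau,x_\tau\rangle=\Delta\langle\chi_\tau,x_\tau\rangle-\langle\chi_{\tau-1},\Delta x_\tau\rangle.\tag{8}$$

Add (6), (8) and $60$ times (7). Apart from $-b_\tau y_\tau(s)$ and terms that telescope, what remains is
$$E_\tau=60D_\tau+S_\tau/2+\langle c_\tau,\Delta x_\tau\rangle,\qquad c_\tau=\psi_\tau-\chi_{\tau-1}=\Delta\psi_\tau+\Delta(\psi_{\tau-1}-Y_{\tau-1}).$$
We claim that $\sum_\tau E_\tau\ge0$.

Regard $\psi(vw)$ and $(\psi-Y)(vw)$ as functions of $(y(v),y(w))\in[0,1]^2$. Their partial derivatives are bounded in absolute value by $(1,2)$ and $(1,3)$, respectively. Let $\rho_\tau(vw)=(\Delta y_\tau(v))^2+(\Delta y_\tau(w))^2$. By Cauchy–Schwarz,
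$$c_\tau^2\le15(\rho_\tau+\rho_{\tau-1}).$$
Note that $\rho_0=0$ and $\langle z_{\tau-1},\rho_\tau\rangle=S_\tau$. Since $|g_\tau|\le1/12$, inequality (2) gives $\hat z_\tau\le2z_{\tau-1}$, and also $\hat z_\tau\le2z_{\tau-2}$ for $\tau\ge2$. By the inequality of arithmetic and geometric means,
$$|\langle c_\tau,\Delta x_\tau\rangle|\le60D_\tau+\tfrac1{120}\langle\hat z_\tau,c_\tau^2\rangle\le60D_\tau+\tfrac14(S_\tau+S_{\tau-1}).$$
Summing over $\tau$ proves the claim.

Since $\mu\|\lambda_T\|\le\Lambda d$, the products with $x_\tau$ in (5) now total at least
$$H_T+\langle\chi_T,x_T\rangle+60\|x_T\|-60\Lambda d-\sum_\tau b_\tau y_\tau(s).$$
Evaluating $F_T$ at the all-ones vector gives
$$H_T\ge U-\|x_T\|-d-\|z_T\|=U-2\|x_T\|-2d.$$
Also $\langle\chi_T,x_T\rangle\ge-2\|x_T\|$. So this total is at least $U-(60\Lambda+2)d-\sum_\tau b_\tau y_\tau(s)$.

We turn to the products with the target. Flow conservation gives $\langle Y_\tau,f^\sigma_\tau\rangle=y_\tau(s)|f^\sigma_\tau|$. Applying (3) to $p_\tau=60\lambda_\tau+\chi_\tau$, we obtain
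$$60\,dP_{ij}\ge U-(60\Lambda+2)d-(60\Lambda+6)Rd-\sum_\tau\big(b_\tau-|f^\sigma_\tau|\big)^+.$$
The rounds in which the stream is current contribute at most $Rd$ to the last sum, by the definition of overhead. In any other round with $b_\tau>0$, the source has level $j$ and the sink has a higher level. By Lemma 4.1, these rounds also contribute at most $Rd$. Since $\Lambda,R\ge1$, we conclude that $60\,dP_{ij}\ge U-130\Lambda Rd$. ∎

**Theorem 4.3** If rounds $1,\dots,T$ admit a plan of overhead $R$, then $\mathrm{lag}_i(T)=O(R\log m\log k)$ for every commodity $i$. In particular, if there is a surviving flow of length $L$, then $\mathrm{lag}_i(T)=O(L\log m\log k)$ for all $i$ and $T$.

*Proof:* Let $K=3\Lambda R$, and let $j_0$ be the least level with $\Theta_{j_0}\ge1100\Lambda R$. By Lemma 4.2, all accounts are at least $-K$.

Consider a stream with $j_0\le j<J_i$, and suppose that it was current for $N$ rounds. By Lemma 4.1, at least $(N-R)d$ units joined it. The sink received at most $(N-\Theta_j)d$ of them before raising its level, and none afterwards. Hence $U\ge(\Theta_j-R)d\ge1080\Lambda Rd$, and Lemma 4.2 gives $P_{ij}\ge5K$.

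By Lemma 3.2, $J_i\le j_0+\kappa$, and so $\Theta_{J_i}\le4400\Lambda R$. The lag is the sum over all levels of the quantities $N-A/d$. Each of these grows by at most one per round, so the one for level $j$ is at most $\Theta_j+1\le2\Theta_j$. Therefore
$$\mathrm{lag}_i(T)\le\frac{2\Theta_{J_i}}{1-2^{-1/\kappa}}\le4\kappa\,\Theta_{J_i}=O(R\log m\log k).\qquad∎$$

## 5 Flow Without Queues

We now return to the setting of [12], in which no traffic is stored and the algorithm maintains a *preflow*, that is, an assignment of rates that obeys the capacities. We are given $0<\epsilon\le1/5$ and $L\ge1$, and we assume that there is a surviving flow $f^*$ of length $L$.

**The Algorithm** We use the mechanism of Section 3, now with the source as the leader. Set
$$\gamma=\frac\epsilon L,\qquad\eta=\frac\gamma5,\qquad\mu=\frac{\epsilon d}{4M},\qquad K=\Lambda(L+2),\qquad\Theta=\left\lceil\frac{6K}{\eta\epsilon}\right\rceil,$$
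where now $\Lambda=\ln(1+4M/\epsilon)$. Let $b_\tau=(1-3\epsilon)d$ while the stream is current, and $b_\tau=0$ otherwise. The *excess* at $v$ is
$$\mathrm{Ex}_\tau(v)=b_\tau\mathbf 1_{v=s}+\mathrm{in}_\tau(v)-\mathrm{out}_\tau(v).$$
A node $v\ne t$ is *active* in round $\tau$ if $\mathrm{Ex}_\tau(v)>4\mu\deg(v)$. Let $y_\tau$ be the indicator of the active nodes, with $y_0=0$. The drive is
$$g_{\tau+1}(vw)=\eta\big(y_\tau(v)-(1+\gamma)y_\tau(w)\big).$$
A node that has never had level $j$ has no excess, so $(*)$ holds. The source raises its level once it has been active in $\Theta$ rounds at that level. Note that it can be active only while the stream is current.

The update resembles Osborne's matrix balancing [14], and $\gamma$ plays the role of the margin in Littlestone's Winnow [13].

**Analysis of the algorithm** Let $X_\tau$ be the total excess of the active nodes, and let $\tilde z_{\tau+1}=z_\tau e^{g_{\tau+1}}$. We claim that
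$$\|\tilde z_{\tau+1}\|-\|z_\tau\|\le-\eta X_\tau+\eta(1-2\epsilon)d\,y_\tau(s).\tag{9}$$
Let $Z^-(v)$ and $Z^+(v)$ be the sums of $z_\tau$ entering and leaving $v$. The shifts cancel, so $Z^+(v)=Z^-(v)+b_\tau\mathbf 1_{v=s}-\mathrm{Ex}_\tau(v)$. Using $e^g-1\le g+g^2$ and $g_{\tau+1}(vw)^2\le\eta^2(y_\tau(v)+4y_\tau(w))$, we bound the left side of (9) by
$$\sum_{v\text{ active}}\Big(\eta\big(Z^+(v)-(1+\gamma)Z^-(v)\big)+\eta^2\big(Z^+(v)+4Z^-(v)\big)\Big).$$
Since $5\eta=\gamma$, this equals $\eta(1+\eta)(b_\tau y_\tau(s)-X_\tau)$. The claim follows from $(1+\eta)(1-3\epsilon)\le1-2\epsilon$.

**Lemma 5.1** Every stream satisfies $\sum_\tau X_\tau\le2\Theta d$.

*Proof:* On an arc $vw$ we have $\tilde z_{\tau+1}\ge\mu(1-2\eta y_\tau(w))$. So (2) gives $z_{\tau+1}\le\tilde z_{\tau+1}+2\eta\mu y_\tau(w)$. Summed over the arcs, the last term equals $2\eta\mu\sum_{w\text{ active}}\deg(w)\le\eta X_\tau/2$. Together with (9), this yields
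$$\|x_{\tau+1}\|-\|x_\tau\|\le-\eta X_\tau/2+\eta d\,y_\tau(s).$$
Now sum over $\tau$, using $x_0=0$ and $\sum_\tau y_\tau(s)\le\Theta$. ∎

**Lemma 5.2** No level ever exceeds $1+\log_2k$.

*Proof:* Decompose $f_i^*$ into paths. For a path with $h$ arcs that carries $\phi$ units, put $\phi(1+\gamma)^{p-h}$ on its $p$-th arc. Let $\bar f_i\le f_i^*$ be the sum of these vectors. Fix $T$, and define the targets using $f_{i,\tau}=\bar f_i$, so that $I_i\le Ld$.

The product with the drive telescopes along each path. Since $(1+\gamma)^{1-h}\ge1-\gamma h$,
$$\langle g_{\tau+1},\bar f_i\rangle=\eta\,y_\tau(s)\sum_{\text{paths}}\phi(1+\gamma)^{1-h}\ge\eta(1-\epsilon)d\,y_\tau(s).\tag{10}$$
We also have
$$\mu\sum_ag_{\tau+1}(a)=-\eta\gamma\mu\sum_{v\text{ active}}\deg(v)\ge-\eta X_\tau .$$
Finally, $\alpha\ln(\alpha/\beta)\ge\alpha-\beta$ gives $\langle\Delta\lambda_{\tau+1}-g_{\tau+1},z_{\tau+1}\rangle\ge\|z_{\tau+1}\|-\|\tilde z_{\tau+1}\|$.

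Write $x-f^\sigma=z-(f^\sigma+\mu)$. By the last two bounds and (9), round $\tau+1$ contributes to $dP_{ij}$ at least
$$\Delta\|x_{\tau+1}\|-\eta(1-2\epsilon)d\,y_\tau(s)+\langle g_{\tau+1},f^\sigma_{\tau+1}\rangle-\langle\Delta\lambda_{\tau+1},f^\sigma_{\tau+1}+\mu\rangle.$$
Let $N$ be the number of rounds $\tau<T$ in which the source is active. For all of them except possibly the last, the stream is still current in round $\tau+1$. Summing over $\tau$, and using (10), (3) and $\mu\|\lambda_T\|\le\Lambda d$, we get
$$P_{ij}\ge\eta\epsilon N-\eta-\Lambda(L+1)\ge\eta\epsilon N-K.$$
If $j<J_i$, then $N=\Theta$ and $P_{ij}\ge5K$. Now apply Lemma 3.2 with $j_0=0$. ∎

**Theorem 5.3** Suppose that there is a surviving flow of length $L$. For every commodity $i$, in all but $O(L^2\epsilon^{-3}\log(m/\epsilon)\log k)$ rounds, the rates of its current stream dominate an $s_i$–$t_i$ flow of value $(1-5\epsilon)d_i$.

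*Proof:* By Lemmas 5.1 and 5.2, the current stream has $X_\tau>\epsilon d$ in at most $(2+\log_2k)\cdot2\Theta/\epsilon$ rounds. This is the stated bound.

Consider any other round. The positive excesses of the inactive nodes other than $t$ total at most $4\mu M=\epsilon d$. So for every node set $S$ that contains $s$ but not $t$, the rates leaving $S$ total at least
$$b_\tau-\sum_{v\in S}\mathrm{Ex}_\tau(v)\ge(1-5\epsilon)d.$$
The max-flow min-cut theorem completes the proof. ∎

## 6 A Lower Bound

We return to the model with queues, and show that all three factors in Theorem 4.3 are needed together. The algorithm may now be centralized and randomized, and it may know everything except the future failures.

**The Construction** Let $r\ge0$ and $p,\ell\ge1$ be integers. There are $4^r$ commodities, with unit demands, distinct sources and a common sink $t$.

For $j=0,\dots,r$, *branch $j$* consists of two nodes $\alpha_j,\beta_j$ joined by $2^p$ internally disjoint paths, each with $\ell$ interior nodes. The $c$-th interior nodes of these paths, counted from $\alpha_j$, form *layer $c$*. Every source is adjacent to every $\alpha_j$. Each $\beta_j$ is joined to $t$ by an edge of capacity $2\cdot4^{r-j}$. All other edges have capacity $2\cdot4^r$.

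The failures are permanent, and they are chosen at random, independently of the algorithm. They come in stages $j=0,\dots,r$. Stage $j$ has a set $A_j$ of $4^{r-j}$ commodities, and $A_0$ contains them all.

A stage consists of $p$ *epochs*. After each round, the epoch ends with probability $\theta=1/(\ell p(r+1))$. When it ends, a uniformly random half of the remaining paths of branch $j$ lose all their edges.

After stage $j<r$, a uniformly random quarter of $A_j$ becomes $A_{j+1}$. The sources of $A_{j+1}$ lose their edges to $\alpha_j$. The other sources of $A_j$ lose their edges to all $\alpha_{j'}$ with $j'>j$.

A commodity whose last stage is $j$ can always use the one path of branch $j$ that survives. These routes have $\ell+3$ edges, and together they can carry twice the demands.

**Theorem 6.1** Under these failures, every online algorithm satisfies
$$\mathbb E\Big[\sup_T\max_i\mathrm{lag}_i(T)\Big]\ge\frac{\ell p(r+1)}{12}.$$
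Consequently, for all integers $L\ge4$ and $m\ge(k+L)^3$, an expected lag of $\Omega(L\log m\log k)$ is unavoidable on networks with at most $m$ edges, at most $k$ commodities, and a surviving flow of length $L$.

*Proof:* We may assume that abandoned traffic simply stays where it is. Let $\Gamma$ be the supremum in the statement, and suppose that $\mathbb E\Gamma<1/(12\theta)$.

Consider an epoch of stage $j$, let $h$ be its length, and count only the traffic of $A_j$. Fix a layer $c$ of branch $j$. Let $Z$ consist of the sources of $A_j$, the node $\alpha_j$, the layers of branch $j$ before $c$, and all branches $j'>j$.

During the epoch $h|A_j|$ units appear in $Z$, and all but at most $\Gamma|A_j|$ of them are delivered by its end. Every edge that is up and leaves $Z$ either enters layer $c$ of a remaining path or is an edge $\beta_{j'}t$ with $j'>j$. The latter edges have total capacity below $\frac23|A_j|$. Hence at least $(h/3-\Gamma)|A_j|$ units enter layer $c$ during the epoch.

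Let $Q_\tau$ be the traffic at the interior nodes of the remaining paths of branch $j$ at the end of round $\tau$. Traffic that enters a node stays there until the round ends. Summing over the layers therefore gives
$$\sum_{\tau\text{ in the epoch}}Q_\tau\ge\ell(h/3-\Gamma)|A_j|.$$
The coin tossed after a round is independent of everything before it, and $\mathbb Eh=1/\theta$. So the expected value of $Q_\tau$ in the last round of the epoch is
$$\theta\,\mathbb E\sum_\tau Q_\tau\ge\ell\big(\tfrac13-\theta\,\mathbb E\Gamma\big)|A_j|\ge\tfrac\ell4|A_j|.$$
In expectation, the failures strand half of this traffic forever.

Thus each epoch raises the expected stranded traffic, averaged over the commodities of $A_j$, by at least $\ell/8$. Passing to the random subset $A_{j+1}$ preserves the expectation of this average. The single commodity of $A_r$ therefore ends with expected stranded traffic at least $\ell p(r+1)/8=1/(8\theta)$. Its lag is at least its stranded traffic, which contradicts the assumption on $\Gamma$.

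For the last statement take $r=\lfloor\log_4k\rfloor$, $\ell=L-3$ and $p=\lfloor\frac13\log_2m\rfloor$. The number of edges is
$$(r+1)\big(4^r+2^p(\ell+1)+1\big)\le k\big(k+m^{1/3}L\big)\le m.\qquad∎$$

## 7 Implementation of a single round

Although the analysis follows all streams, a node needs only one stream per commodity, namely the one at its own level. Lower streams are closed at that node forever, and higher streams are still identically zero there.

A round uses two exchanges of control messages. In the first, neighbors exchange their levels. In the second, they exchange their updated levels and the last two values of $y$ for the corresponding streams. Both endpoints of an edge then have the same data and evaluate (1) independently. This amounts to solving one monotone equation in the variable $\pi$. We assume exact real arithmetic throughout, including for this equation, and we have not analyzed rounding.

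Each message contains $O(k)$ numbers, and each node stores $O(k)$ numbers per incident edge. When an edge fails, its endpoints set its rates to zero, and no other node is notified.
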